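# MCSD: Minimal Common-Source Decomposition for Multi-view High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view data are often summarized by splitting the signal of each view into a part driven by latent factors common to all views and a distinctive remainder. For two views, decomposition-based canonical correlation analysis (D-CCA) makes the remainders uncorrelated, which guarantees that no common factor has been missed. Shu, Qu and Zhu (2022) sought the same guarantee for three or more views through one uncorrelated pair of remainders, and left this open. We show that their condition meets a topological obstruction, but that the guarantee itself is attainable. For any number of views and every configuration of signal subspaces, we construct a decomposition in which every common factor is correlated with every view, and the covariance of the remainders needs no source shared by all views. The common part vanishes exactly when the signal covariance needs no such source. The decomposition reduces to D-CCA for two views and is a globally Lipschitz function of the signal subspaces. It can therefore be estimated at the minimax rate uniformly over all configurations, with no eigengap, angle separation or known joint rank. The main tool is a Lipschitz selection theorem for exact subgradients of convex functions.

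**Keywords:** common and distinctive variation, data integration, latent common cause, Lipschitz selection, minimax rate.

## 1 Introduction

When several kinds of measurements are taken on the same objects, such as gene expression, microRNA and methylation on one set of tumors, a basic question is which variation is shared by all of them. With $K$ views on $n$ objects, the usual model for the data matrices $\mathbf Y_k\in\mathbb R^{p_k\times n}$ is
$$\mathbf Y_k=\mathbf X_k+\mathbf E_k=\mathbf C_k+\mathbf D_k+\mathbf E_k,\qquad k=1,\dots,K.\tag{1}$$
Here $\mathbf E_k$ is noise, and the low-rank signal $\mathbf X_k$ has a common-source part $\mathbf C_k$ and a distinctive-source part $\mathbf D_k$. Following Shu, Wang and Zhu (2020), we treat the columns as independent copies of random vectors
$$x_k=c_k+d_k,\tag{2}$$
whose entries lie in the space $(\mathcal L_0^2,\operatorname{cov})$ of centered variables with finite variance.

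Two approaches to defining (2) concern us. The first takes the common factors to be the intersection of the signal subspaces. It underlies JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018), and is refined to partial sharing by SLIDE (Gaynanova and Li, 2019). The second allows a common factor to be merely correlated with the views. For $K=2$, D-CCA (Shu et al., 2020) and D-CDLF (Shu, 2024) remove common variation until $d_1$ and $d_2$ are uncorrelated. D-GCCA (Shu, Qu and Zhu, 2022) extends D-CCA to $K\ge3$.

Two problems remain. The first is that common variation can be left in the distinctive parts. To exclude this, Shu et al. (2022) formulated the following ideal.

> **(O.1)** At least two of the $K$ vectors are uncorrelated with each other.

D-GCCA enforces (O.1) only within each stage of a generalized canonical correlation analysis. Section 2.2.3 of that paper explains that $d_1,\dots,d_K$ may still share a source, and leaves open how to attain (O.1) with interpretable common parts.

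The second problem is stability. An intersection of subspaces can disappear under an arbitrarily small perturbation. Accordingly, its minimax risk deteriorates as the individual subspaces become aligned (Yang and Ma, 2025; Song, Yang and Ma, 2026). The consistency theorem for D-GCCA concerns one fixed configuration with distinct leading eigenvalues, and assumes that several index sets, ranks and signs are known.

This paper solves both problems with one construction, the minimal common-source decomposition (MCSD). The contributions are as follows.

- We show that (O.1) is the wrong target. With five or more views of rank at least two, no rule that attains it and meets two basic requirements can be estimated uniformly, even without noise. For rules that do not inflate covariance, three views of any ranks suffice (Theorem 1).
- We replace (O.1) by the exact condition that the remainders need no common source. Under it we construct, for every configuration, a minimal common part whose factors are shared by all views. The construction is globally Lipschitz (Theorem 3).
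- We determine the minimax rate for estimating this decomposition when $K$ and the ranks are fixed. No assumption is made on the relative position of the views (Theorem 4).
- We prove that an exact subgradient of a convex function, at some point of a prescribed ball, can be chosen as a Lipschitz function of that convex function (Theorem 2).

The exact condition is not new. Kela et al. (2020) introduced it as a test for latent causal structures. For scalar views it says that the covariance has factor width at most $K-1$ (Boman et al., 2005), which Johnston, Russo and Sikora (2023) identify with antidistinguishability of quantum states. These works characterize or test the condition, whereas we use it to define and estimate a decomposition.

Section 2 develops the method and Section 3 treats estimation. Section 4 gives examples and Section 5 concludes. Appendix A covers sources shared by fewer views, and Appendix B contains the proofs.

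We use the following notation. Let $\mathcal V_k=\operatorname{span}(x_k^\top)$ be the span of the entries of $x_k$, with dimension $r_k\ge1$. Write $\mathcal V=(\mathcal V_1,\dots,\mathcal V_K)$, $\mathcal S=\sum_k\mathcal V_k$, $r_{\min}=\min_kr_k$ and $r_{\max}=\max_kr_k$. The orthogonal projection onto $\mathcal V_k$ is $P_k$, and $Q_k=I-P_k$. The distance between two configurations is
$$\Delta(\mathcal V,\mathcal V')=\Big(\sum_k\|P_k-P_k'\|_F^2\Big)^{1/2}.$$
Operators act on random vectors entry by entry. We write $x=[x_1;\dots;x_K]$ for the stacked vector, and similarly $c$ and $d$. Self-adjoint operators carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the positive semidefinite order $\preceq$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

## 2 Methodology

### 2.1 An obstruction to the ideal orthogonality

Condition (O.1) alone is satisfied by taking $c_k=x_k$. Two further requirements express that the common factors belong to all views and that nothing is removed without need.

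> **(R.1)** $\operatorname{span}(c_1^\top)=\dots=\operatorname{span}(c_K^\top)$.
>
> **(R.2)** If $x_1,\dots,x_K$ already satisfy (O.1), then $c=0$.

D-CCA and the intersection approach meet both. D-GCCA meets (R.2) by its constraint (C.1).

Suppose that $x\sim N(0,R)$, with $\operatorname{cov}(x_k)=I_{r_k}$, is observed without noise. Let $\mathcal N$ be any neighborhood of the identity among the positive definite matrices $R$ of this form. A decomposition within the signal space is a rule $c=T(R)x$, with sample matrix $\mathbf C=T(R)\mathbf X$.

**Theorem 1.** *Suppose that, for every $R\in\mathcal N$, a rule satisfies (R.1) and (R.2), and $d_1,\dots,d_K$ satisfy (O.1). Assume one of the following:*

*(a) $K\ge5$ and $r_{\min}\ge2$;*

*(b) $K\ge3$ and $\operatorname{cov}(d)\preceq\operatorname{cov}(x)$ throughout $\mathcal N$.*

*Then $T$ is discontinuous. Moreover, for some $b>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathbf C}}\ \sup_{R\in\mathcal N}P_R\big(\|\widetilde{\mathbf C}-\mathbf C\|_F^2\ge bn\big)\ge\tfrac12,$$
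*where the infimum is over all estimators.*

The reason is that a continuous rule which always decorrelates one pair must sometimes decorrelate all pairs. That takes more factors than (R.1) allows.

**Remark 1.** If $r_{\min}\ge2$ and the rule commutes with sign changes of the variables, then (O.1) and (R.1) are incompatible for every $K\ge3$. To see this, color the first two variables of each view with two of three colors, using all three pairs of colors. Give variables of the same color a small positive correlation, and set all other correlations to zero. Treat each uncolored variable as a class of its own. Changing the sign of one class preserves $R$, so $T(R)$ cannot mix classes. No class meets every view, so (R.1) forces $c=0$, although every two views are correlated. Theorem 1 assumes no such symmetry.

### 2.2 Minimal common-source decomposition

#### 2.2.1 Absence of a common source

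The purpose of (O.1) is to certify that no latent source enters every view. For random vectors $v_1,\dots,v_K$, the exact covariance condition is the following.

> **(O.0)** $\operatorname{cov}([v_1;\dots;v_K])=\Sigma_1+\dots+\Sigma_K$, where $\Sigma_k\succeq0$ and the $k$th diagonal block of $\Sigma_k$ is zero.

**Lemma 1.**

*(i) (Kela et al., 2020) Suppose that $v_1,\dots,v_K$ are square-integrable functions of finitely many independent sources, none of which enters all $K$ functions. Then (O.0) holds. Conversely, every covariance satisfying (O.0) arises from such a model.*

*(ii) Condition (O.1) implies (O.0), and the two are equivalent when $K=2$.*

*(iii) For a self-adjoint operator $A$ on $\mathcal S$, the vectors $Ax_1,\dots,Ax_K$ satisfy (O.0) if and only if*
$$A^2=M_1+\dots+M_K\quad\text{for some }M_k\succeq0\text{ with }M_kP_k=0.\tag{3}$$

We seek common parts of the form
$$c_k=Bx_k=\sum_\ell\beta_\ell\operatorname{cov}(x_k,w^{(\ell)})\,w^{(\ell)},\qquad 0\preceq B\preceq I.\tag{4}$$
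The common factors $w^{(\ell)}$ are orthonormal eigenvectors of $B$, with eigenvalues $\beta_\ell\in(0,1]$. Each view thus gives up the same fraction $\beta_\ell$ of its regression on $w^{(\ell)}$. The remainders are $d_k=Ax_k$ with $A=I-B$.

For a finite-dimensional inner product space $\mathcal H\supseteq\mathcal S$, define the admissible set
$$\mathcal A(\mathcal V;\mathcal H)=\{A\text{ on }\mathcal H:\ 0\preceq A\preceq I\text{ and (3) holds}\}.$$
It is compact and contains $0$, and the squares of its elements form a convex set.

#### 2.2.2 A Lipschitz selection theorem

To remove as little as possible, one could maximize $\operatorname{tr}A$ over the admissible set, in the spirit of minimum trace factor analysis (Shapiro, 1982). The standard perturbation argument then gives only Hölder continuity with exponent $1/2$.

The Steiner point of a convex set is Lipschitz (Przesławski and Yost, 1989). However, it is an average of maximizers, and averaging preserves neither (3) nor the low rank of $I-A$. We need a Lipschitz choice of an actual maximizer. This becomes possible once the objective may be tilted slightly.

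**Theorem 2.** *Let $q\ge1$ and $\eta>0$. To each convex function $h:\mathbb R^q\to\mathbb R$ one can assign a vector $s_\eta(h)$ such that:*

*(i) $s_\eta(h)$ is a subgradient of $h$ at some point $y$ with $\|y\|\le\eta$;*

*(ii) $\|s_\eta(h)-s_\eta(h')\|\le(6q)^{4q}\eta^{-1}\sup_{\|y\|\le\eta}|h(y)-h'(y)|$ for all convex $h$ and $h'$;*

*(iii) $s_\eta(h\circ O^\top)=O\,s_\eta(h)$ for every orthogonal matrix $O$.*

For $q=1$ a difference quotient has these properties, by the mean value theorem. For $q\ge2$ the set of vectors allowed in (i) need not be convex. Selection theorems for convex-valued maps, such as those of Fefferman and Shvartsman (2018), therefore do not apply. The proof flattens $h$ in $q$ explicit steps.

#### 2.2.3 Common-source and distinctive-source random vectors

Fix a tolerance $\varepsilon\in(0,1]$. Put $\eta=\varepsilon/(2+\varepsilon)$ and $N=2Kr_{\max}$, and embed $\mathcal S$ in an $N$-dimensional inner product space $\mathcal H$. To give all views the same dimension, choose mutually orthogonal subspaces $\mathcal E_k\subseteq\mathcal S^\perp$ of dimensions $r_{\max}-r_k$, and set $\widetilde{\mathcal V}_k=\mathcal V_k\oplus\mathcal E_k$. On the self-adjoint operators of $\mathcal H$, define the convex function
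$$h(Z)=\max\{\langle I+Z,A\rangle:\ A\in\mathcal A(\widetilde{\mathcal V};\mathcal H)\}.\tag{5}$$

**Definition 1.** The MCSD operator is $B=B(\mathcal V)=I-s_\eta(h)$. The common-source and distinctive-source vectors are $c_k=Bx_k$ and $d_k=x_k-c_k$. Their sample matrices are $\mathbf C_k$ and $\mathbf D_k$.

The following is the main result. It applies to subspaces of any real inner product space.

**Theorem 3.** *Let $K\ge2$. For every configuration $\mathcal V$, we have $0\preceq B\preceq I$, the range $\mathcal W$ of $B$ lies in $\mathcal S$, and $B$ does not depend on the choice of $\mathcal H$ or $\mathcal E_k$. Moreover:*

*(i) (Shared factors) For every $k$, $\operatorname{span}(c_k^\top)=\mathcal W$. Every nonzero $w\in\mathcal W$ has squared multiple correlation $\|P_kw\|^2/\|w\|^2\ge1/(4r_k+1)$ with view $k$.*

*(ii) (No source left behind) The vectors $d_1,\dots,d_K$ satisfy (O.0). Also, $c=0$ if and only if $x_1,\dots,x_K$ satisfy (O.0).*

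*(iii) (Minimality) Let $0\preceq B'\preceq I$ be any operator on $\mathcal S$ whose remainders $x_k-B'x_k$ satisfy (O.0). Then $\operatorname{tr}B\le(1+\varepsilon)\operatorname{tr}B'$, and $B'\preceq B$ implies $B'=B$.*

*(iv) (Invariance) Relabeling the views does not change $B$. For every linear isometry $U$ defined on $\mathcal S$, we have $B(U\mathcal V)=UB(\mathcal V)U^*$.*

*(v) (Special cases) For $K=2$ the decomposition is D-CCA. For any $K$, let $P_{\mathcal J}$ be the projection onto $\mathcal J=\bigcap_k\mathcal V_k$. If the vectors $x_k-P_{\mathcal J}x_k$ satisfy (O.0), then $B=P_{\mathcal J}$.*

*(vi) (Stability) There is a constant $L$, depending only on $K$, $r_{\max}$ and $\varepsilon$, such that*
$$\|B(\mathcal V)-B(\mathcal V')\|_F\le L\,\Delta(\mathcal V,\mathcal V')$$
*for any two configurations with dimensions $r_1,\dots,r_K$.*

In particular, MCSD satisfies (R.1), (R.2) and $\operatorname{cov}(d)\preceq\operatorname{cov}(x)$. Replacing (O.1) by (O.0) for the remainders therefore removes the obstruction of Theorem 1.

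**Remark 2.** A nonzero common part has a meaning that does not depend on the form (4). By Lemma 1(i), it implies that every model of the signals with independent sources, linear or not, has a source entering all views.

The trace of $B$ also bounds the number of such sources in linear models. Suppose that $x_k=G_k\zeta+v_k$, where $\zeta$ has $j$ entries and is uncorrelated with vectors $v_k$ satisfying (O.0). As in the proof of Lemma 1(iii), $I=M_0+\sum_kM_k$ on $\mathcal S$, with $M_k$ as in (3), $M_0\succeq0$ and $\operatorname{rank}M_0\le j$. Applying part (iii) to $B'=I-(I-M_0)^{1/2}$ gives $j\ge\operatorname{tr}B/(1+\varepsilon)$.

## 3 Estimation

### 3.1 Estimators

Assume $n\ge r_{\max}$. Let $\widehat{\mathcal V}_k\subseteq\mathbb R^n$ be spanned by $r_k$ leading right singular vectors of $\mathbf Y_k$, and let $\widehat P_k$ be the projection onto it. Define
$$\widehat{\mathbf X}_k=\mathbf Y_k\widehat P_k,\qquad\widehat B=B(\widehat{\mathcal V}),\qquad\widehat{\mathbf C}_k=\widehat{\mathbf X}_k\widehat B,\qquad\widehat{\mathbf D}_k=\widehat{\mathbf X}_k-\widehat{\mathbf C}_k.\tag{6}$$
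The proportion of signal variance explained, $\mathrm{PVE}_k=\operatorname{tr}\operatorname{cov}(c_k)/\operatorname{tr}\operatorname{cov}(x_k)$, is estimated by $\widehat{\mathrm{PVE}}_k=\|\widehat{\mathbf C}_k\|_F^2/\|\widehat{\mathbf X}_k\|_F^2$, with $0/0=0$.

The only features of the distribution used in (6) are the single-view ranks $r_k$.

### 3.2 Convergence rates and optimality

**Assumption 1.** For a constant $\kappa\ge3$ and numbers $\lambda_k>0$:

(i) The columns of $[\mathbf X_1;\dots;\mathbf X_K]$ are independent copies of $x$, and $Ev^4\le\kappa(Ev^2)^2$ for all $v\in\mathcal S$.

(ii) The matrix $\operatorname{cov}(x_k)$ has rank $r_k$, and its nonzero eigenvalues are at least $\lambda_k$.

(iii) The noise satisfies $E\|\mathbf E_k\|_2^2\le\kappa(n+p_k)$.

Gaussian signals satisfy the moment condition, and standard Gaussian noise satisfies (iii). The configuration $\mathcal V$ is unrestricted and may change with $n$. Let $\mathcal P$ be the class of distributions satisfying Assumption 1, and put
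$$\psi_n=\frac1n+\sum_{k=1}^K\frac{n+p_k}{n\lambda_k},\qquad
\mathcal R(\widetilde{\mathbf C},\widetilde{\mathbf D})=\sum_{k=1}^K\frac{E\|\widetilde{\mathbf C}_k-\mathbf C_k\|_F^2+E\|\widetilde{\mathbf D}_k-\mathbf D_k\|_F^2}{n\operatorname{tr}\operatorname{cov}(x_k)}.$$
The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $K$, $r_{\max}$, $\varepsilon$ and $\kappa$.

**Theorem 4.** *Uniformly over $\mathcal P$,*
$$\mathcal R(\widehat{\mathbf C},\widehat{\mathbf D})+E(\operatorname{tr}\widehat B-\operatorname{tr}B)^2+\sum_kE(\widehat{\mathrm{PVE}}_k-\mathrm{PVE}_k)^2\lesssim\psi_n.$$
*Conversely, if $\psi_n\le1$, then every estimator satisfies $\sup_{\mathcal P}\mathcal R(\widetilde{\mathbf C},\widetilde{\mathbf D})\gtrsim\psi_n$.*

Shu et al. (2022) take $p_k$ at least of order $n$, and their signal-to-noise ratio $\mathrm{SNR}_k$ has order $\lambda_k/p_k$. For their own estimand and noise conditions, they obtain the squared relative error $O_P\{n^{-1}+\sum_k\log p_k/(n\,\mathrm{SNR}_k)\}$. That result holds at a fixed configuration with known nuisance parameters. In the same regime, $\psi_n$ has this form without the logarithm, and it holds for all configurations at once.

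### 3.3 Computation

Definition 1 involves nested integrals, and our bound on $L$ is very large. Two simpler rules keep all the structural properties and have polynomial constants, at some cost in the modulus of continuity. Both work in dimension $N$, whatever $n$ and $p_k$ are. Write $\mathcal A=\mathcal A(\widetilde{\mathcal V};\mathcal H)$.

The *trace rule* takes $I-B$ to maximize $\operatorname{tr}A$ over $\mathcal A$. This is a single semidefinite program: maximize $\operatorname{tr}A$ subject to $A^2\preceq\sum_kM_k\preceq I$, with $M_k$ as in (3).

The *averaged rule* uses the Frobenius projection $\Pi$ onto
$$\mathcal D=\{Z:\ Z\preceq A\text{ for some }A\in\mathcal A\},$$
which is also a semidefinite program. Let $\Xi$ be a standard Gaussian element of the space of self-adjoint operators. Starting from $A_0=0$, set
$$A_i=E\,\Pi\{A_{i-1}+t_i(I+\sigma_i\Xi)\},\qquad t_i=\frac{4N}{\eta^22^i},\qquad\sigma_i=\frac{\eta}{3iN},\tag{7}$$
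and take $I-B=\lim_iA_i$. The use of geometrically shrinking stages is borrowed from stochastic optimization (Allen-Zhu, 2018; Feldman, Koren and Talwar, 2020).

**Proposition 1.** *Both rules are well defined and satisfy all of Theorem 3 except possibly part (vi). For $0<\Delta=\Delta(\mathcal V,\mathcal V')\le1$ and an absolute constant $L_0$,*
$$\|B(\mathcal V)-B(\mathcal V')\|_F\le\begin{cases}6\sqrt{N\Delta}&\text{for the trace rule},\\[2pt] L_0N^2\eta^{-1}\Delta\log^2\{N/(\eta\Delta)\}&\text{for the averaged rule}.\end{cases}$$

## 4 Examples

**Partially shared factors.** Suppose that each view is spanned by a subset of one orthonormal family of factors, as in the SLIDE model. After the factors present in all views are removed, (O.0) holds. By Theorem 3(v), $B$ is the projection onto those factors, and $\operatorname{tr}B$ is their number. For instance, $x_1=(u,v)^\top$, $x_2=(v,w)^\top$ and $x_3=(w,u)^\top$ receive no common part. Any rule enforcing (O.1) would have to report one.

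**Equally correlated views.** Let the views be standardized variables $z_1,\dots,z_K$ with common correlation $\rho\in[0,1)$. Condition (O.0) holds exactly when $\rho\le(K-2)/(K-1)$ (Johnston et al., 2023, Example 3.3), and then $c=0$.

Above this threshold, parts (i), (iv) and (v) of Theorem 3 show that $\mathcal W$ is spanned by $\bar z=K^{-1}\sum_kz_k$. By part (iii), the correlation of the remainders equals the threshold. Solving for the coefficient gives
$$c_k=\Big\{1-(K-1)\sqrt{\frac{1-\rho}{1+(K-1)\rho}}\Big\}\,\bar z.$$
The direction is the consensus variable used by D-GCCA. For $K\ge3$ the amount removed is smaller, because MCSD removes only what partially shared sources cannot explain.

## 5 Conclusion

For any number of views, there is a decomposition whose common factors are shared by all views and whose remainders need no common source. It is stable enough to be estimated at the minimax rate over all configurations. Asking instead for one uncorrelated pair of remainders is incompatible with such stability in the cases covered by Theorem 1.

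The results have limits. Condition (O.0) concerns covariances, so non-Gaussian remainders may retain common dependence of higher order. For $K\ge3$ we do not claim that the properties in Theorem 3 determine the rule uniquely. Theorem 1 does not cover rules that inflate covariance when $K\le4$ or $r_{\min}=1$. We have not evaluated the rules numerically, and we do not know whether $L$ can be made polynomial in $K$ and $r_{\max}$.

## Appendix A. A Hierarchical Extension

An analyst may prefer to call a source common once it enters more than $m$ views, where $1\le m\le K-1$. For each set $T$ of $K-m$ views, form the merged view $\mathcal V_T=\sum_{k\in T}\mathcal V_k$. Let $B^{(m)}$ be the MCSD operator of the merged views, and put $d_k^{(m)}=x_k-B^{(m)}x_k$. The case $m=K-1$ is Definition 1.

**Corollary 1.**

*(i) The matrix $\operatorname{cov}(d^{(m)})$ is a sum of positive semidefinite matrices, each supported on at most $m$ views. Also, $B^{(m)}=0$ exactly when $\operatorname{cov}(x)$ has this form. For $m=1$, all pairs of remainders are uncorrelated.*

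*(ii) Every nonzero variable in the range of $B^{(m)}$ is correlated with at least $m+1$ views.*

*(iii) Suppose that Assumption 1 holds, $n\ge\sum_kr_k$, and the dimensions of the $\mathcal V_T$ are known. Suppose also that the nonzero eigenvalues of each $\sum_{k\in T}P_k$ are at least $\gamma\in(0,1]$. Estimate $\mathcal V_T$ by the leading eigenspace of $\sum_{k\in T}\widehat P_k$ of the same dimension. Then the upper bound of Theorem 4 holds with $\psi_n/\gamma^2$ in place of $\psi_n$.*

Some condition such as the one on $\gamma$ is needed. Take $K=3$, $m=1$, $z_1\perp z_3$ and $z_2=z_1\cos\theta+z_3\sin\theta$. By Theorem 3(v), $B^{(1)}z_3=z_3$ for small $\theta>0$, whereas $B^{(1)}z_3=0$ at $\theta=0$.

## Appendix B. Theoretical Proofs

### Proof of Theorem 1

Write $r=r_{\min}$ and suppose that $T$ is continuous. Fix $r\times r$ matrices $U_{jk}$, $j<k$, of unit Frobenius norm. Consider the simplex of vectors $t=(t_{jk})_{j<k}\ge0$ with $\sum t_{jk}=t_0$. Let $R(t)$ have identity diagonal blocks, and let its $(j,k)$ block be $t_{jk}U_{jk}$ padded with zeros. For small $t_0>0$, all these matrices lie in $\mathcal N$.

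Put $g_{jk}(t)=\|\operatorname{cov}(d_j,d_k)\|_F$ under $R(t)$. The map $g$ is continuous, and by (O.1) it always has a zero coordinate. On the boundary of the simplex, (R.2) gives $g(t)=t$. If $g$ never vanished, then $t_0g/\sum g_{jk}$ would retract the simplex onto its boundary, contradicting Brouwer's theorem. Hence $g(t)=0$ at some $t$ with all coordinates positive.

At this point, the symmetric matrix
$$\Lambda=\operatorname{cov}(x)-\operatorname{cov}(d)=\operatorname{cov}(c,x)+\operatorname{cov}(d,c)$$
has the same off-diagonal blocks as $R(t)$. By (R.1), the entries of $c$ span at most $r$ dimensions, so $\operatorname{rank}\Lambda\le2r$. We now choose the $U_{jk}$ to obtain a contradiction.

*Case (a).* We count dimensions, as in Ledermann (1937). Keep the first $r$ coordinates of the first five views. The symmetric $5r\times5r$ matrices of rank at most $2r$ form an algebraic set of dimension $10r^2-\binom{2r}2=8r^2+r$. On those whose off-diagonal blocks are all nonzero, consider the semialgebraic map
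$$\Lambda\mapsto(\Lambda_{jk}/\|\Lambda_{jk}\|_F)_{j<k}.$$
Each nonempty fiber has dimension at least five, since it is invariant under $\Lambda_{jk}\mapsto a_ja_k\Lambda_{jk}$ for $a\in(0,\infty)^5$. The image therefore has dimension at most $8r^2+r-5$. The target is a product of ten spheres and has dimension $10(r^2-1)$, which is larger when $r\ge2$. Choosing $(U_{jk})_{j<k\le5}$ outside the image gives the contradiction.

*Case (b).* Now $\Lambda\succeq0$, and $a^\top\Lambda a=0$ whenever $a^\top c=0$. Hence $\operatorname{rank}\Lambda\le r$. Take $U_{jk}=-I_r/\sqrt r$, and keep the first $r$ coordinates of the first three views. This submatrix has a kernel of dimension at least $2r$, which must contain a nonzero vector $[0;a_2;a_3]$. The first block row gives $a_3=-(t_{12}/t_{13})a_2$, so $a_2\ne0$. The quadratic form at this vector is then at least $-2t_{23}a_2^\top a_3/\sqrt r>0$, a contradiction.

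Thus there are $R_j\to R$ in $\mathcal N$ with $\|T(R_j)-T(R)\|_F\ge a>0$. Put $b=a^2\lambda_{\min}(R)/8$. Under $R$, with probability tending to one, $\lambda_{\min}(\mathbf X\mathbf X^\top/n)\ge\lambda_{\min}(R)/2$. On this event, $T(R)\mathbf X$ and $T(R_j)\mathbf X$ are at squared distance at least $4bn$. Any estimator is then at squared distance at least $bn$ from one of them. For each $n$, choose $j$ so that the two laws of $\mathbf X$ are within $1/n$ in total variation. The two error probabilities sum to at least $1-o(1)$. ∎

### Proof of Lemma 1

(i) Reveal the sources one at a time. The martingale differences of $[v_1;\dots;v_K]$ are uncorrelated, so their covariances add. By independence, the difference belonging to a source vanishes on every view that the source does not enter. Grouping the differences by an omitted view gives (O.0). For the converse, add independent Gaussian vectors with covariances $\Sigma_k$.

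(ii) Suppose that $v_1\perp v_2$, and let $P$ project onto $\operatorname{span}(v_1^\top)$. Then $\operatorname{cov}(v)=\operatorname{cov}(v-Pv)+\operatorname{cov}(Pv)$. The two terms vanish on views 1 and 2 respectively. When $K=2$, (O.0) forces the off-diagonal block to be zero.

(iii) The map $F:a\mapsto a^\top x$ is onto $\mathcal S$, and $\operatorname{cov}(Ax)=F^*A^2F$. Given (3), take $\Sigma_k=F^*M_kF$. Conversely, $0\preceq\Sigma_k\preceq F^*A^2F$ implies that $\Sigma_k$ vanishes on $\ker F$. Hence $\Sigma_k=F^*M_kF$ for a unique $M_k\succeq0$ on $\mathcal S$, and these operators satisfy (3). ∎

### Proof of Theorem 2

Let $\xi$ and $u$ be uniform on the unit ball and the unit sphere of $\mathbb R^q$. For a radius $\rho>0$, define
$$a=E\nabla h(\rho\xi),\qquad H=E\{\nabla h(\rho\xi)\xi^\top\}.$$
The gradient exists almost everywhere. By the divergence theorem,
$$\rho a=qE\{h(\rho u)u\},\qquad\rho H=qE\{h(\rho u)uu^\top\}-E\{h(\rho\xi)\}I.\tag{8}$$
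Thus $H$ is symmetric. For a unit vector $e$, pair $\xi$ with its reflection in $e^\perp$. Monotonicity of $\nabla h$ then gives $e^\top He\ge0$. Let $\mu\ge0$ be the largest eigenvalue of $H$, and define
$$(\mathcal T_\rho h)(y)=\inf_v\big\{h(y+v)-\langle a,v\rangle+\|(\mu I-H)v\|\big\}.\tag{9}$$

**Step 1: two bounds.** Put $g(y)=h(y)-h(0)-\langle a,y\rangle$ and $\tau=\rho q\mu$. We claim that
$$g(y)\ge\|Hy\|-2\tau\ \text{ for all }y,\qquad g(y)\le4\tau\ \text{ for }\|y\|\le\frac{\rho}{q+2}.\tag{10}$$
By convexity, $b(\xi)=\langle\nabla g(\rho\xi),\rho\xi\rangle-g(\rho\xi)\ge0$ and $Eg(\rho\xi)\ge0$. Since $Eb+Eg(\rho\xi)=\rho\operatorname{tr}H$, both expectations are at most $\tau$.

For $\|e\|\le1$, the weight $\pi=1+\langle e,\xi\rangle$ lies in $[0,2]$ and has mean one. Multiply the inequality $g(y)\ge\langle\nabla g(\rho\xi),y\rangle-b(\xi)$ by $\pi$ and take expectations. This gives $g(y)\ge y^\top He-2\tau$, and maximizing over $e$ proves the first bound.

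For the second, take $e=(q+2)y/\rho$. Since $E\xi\xi^\top=I/(q+2)$, we have $E(\pi\rho\xi)=y$. Jensen's inequality for the nonnegative convex function $g+2\tau$ gives
$$g(y)+2\tau\le E[\pi\{g(\rho\xi)+2\tau\}]\le2E\{g(\rho\xi)+2\tau\}\le6\tau.$$

**Step 2: the infimum is attained nearby.** After subtracting $h(0)+\langle a,y\rangle$, the objective in (9) is
$$g(y+v)+\|(\mu I-H)v\|\ge\mu(\|v\|-\|y\|-2\rho q),$$
by (10) and the triangle inequality. Hence $\mathcal T_\rho h$ is finite everywhere. It is convex, being a partial infimum of a jointly convex function.

Let $\|y\|\le\rho/(q+2)$. The value at $v=0$ is at most $4\rho q\mu$. If $\mu>0$, there is therefore a minimizer with
$$\|v\|\le7\rho q,\qquad\|y+v\|\le8\rho q.\tag{11}$$
If $\mu=0$, then (10) shows that $v=0$ is a minimizer, so (11) holds again.

**Step 3: subgradients transfer back.** Let $y$ and $v$ be as in Step 2, and let $s$ be a subgradient of $\mathcal T_\rho h$ at $y$. Using the same $v$ in (9) at the point $y+z$ gives
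$$h(y+v+z)-h(y+v)\ge(\mathcal T_\rho h)(y+z)-(\mathcal T_\rho h)(y)\ge\langle s,z\rangle$$
for every $z$. So $s$ is a subgradient of $h$ at $y+v$.

**Step 4: stability.** Suppose that $|h-h'|\le\delta$ on the ball of radius $8\rho q$. By (8),
$$\|a-a'\|\le q\delta/\rho,\qquad|\mu-\mu'|\le\|H-H'\|_2\le2\delta/\rho.$$
Insert the minimizer for either function into the objective of the other, and use (11). On the ball of radius $\rho/(q+2)$ this gives
$$|\mathcal T_\rho h-\mathcal T_\rho h'|\le\delta+7q(q+4)\delta\le36q^2\delta.$$

**Step 5: each step flattens a new direction.** Let $\operatorname{lin}(h)$ be the subspace of vectors $e$ such that $h(y+te)-h(y)=t\alpha_e$ for a constant $\alpha_e$ and all $y$ and $t$. Formula (9) shows that $\operatorname{lin}(\mathcal T_\rho h)$ contains $\operatorname{lin}(h)$. Shifting $v$ in (9) shows that it also contains $\ker(\mu I-H)$.

For $e\in\operatorname{lin}(h)$, we have $He=H^\top e=\alpha_eE\xi=0$. So if $\mu>0$, the nonzero subspace $\ker(\mu I-H)$ meets $\operatorname{lin}(h)$ only at zero, and the dimension strictly increases. If $\mu=0$, then $\mathcal T_\rho h$ is already affine.

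**Step 6: iteration.** Put $\eta_j=\eta\{8q(q+2)\}^{-j}$ and $\rho_j=\eta_{j-1}/(8q)$, so that $\rho_j/(q+2)=\eta_j$. Let $h_0=h$ and $h_j=\mathcal T_{\rho_j}h_{j-1}$. By Step 5, $h_q$ is affine. Define $s_\eta(h)$ to be its gradient.

This vector is a subgradient of $h_q$ at zero. Applying Step 3 repeatedly shows that it is a subgradient of $h_j$ in the ball of radius $\eta_j$, for $j=q-1,\dots,0$. This proves (i).

If $|h-h'|\le\delta$ on the ball of radius $\eta$, then Step 4 gives $|h_q-h_q'|\le(36q^2)^q\delta$ on the ball of radius $\eta_q$. The two gradients thus differ by at most $(36q^2)^q\delta/\eta_q\le(6q)^{4q}\delta/\eta$. This proves (ii). Every step commutes with orthogonal maps, which proves (iii). ∎

### A lemma on the admissible set

We use three standard facts.

- The square root is operator monotone and operator concave.
- If $0\preceq Z\preceq X\preceq I$, then
$$\operatorname{tr}(X^2-Z^2)=\operatorname{tr}\{(X-Z)(X+Z)\}\le2\operatorname{tr}(X-Z).\tag{12}$$
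- With $|G|=(G^*G)^{1/2}$, we have $\||G|-|G'|\|_F\le\sqrt2\,\|G-G'\|_F$ (Araki and Yamagami, 1981).

**Lemma 2.** *Let $\mathcal A=\mathcal A(\mathcal V;\mathcal H)$ with $N=\dim\mathcal H\ge2$. Let $Y$ be self-adjoint with $\|Y-I\|_2\le1/3$.*

*(a) The function $\langle Y,\cdot\rangle$ has a unique maximizer $A$ on $\mathcal A$.*

*(b) Every unit vector $w$ in the range of $I-A$ satisfies $\|P_kw\|^2\ge1/(4\dim\mathcal V_k+1)$ for all $k$.*

*(c) The Hausdorff distance in Frobenius norm between $\mathcal A$ and $\mathcal A(\mathcal V';\mathcal H)$ is at most $2\sqrt N\,\Delta(\mathcal V,\mathcal V')$.*

*Proof.* (a) For $A,A'\in\mathcal A$, the operator $A''=\{(A^2+A'^2)/2\}^{1/2}$ belongs to $\mathcal A$, and
$$A''^2=\Big(\frac{A+A'}2\Big)^2+\Big(\frac{A-A'}2\Big)^2.\tag{13}$$
Hence $A''\succeq(A+A')/2$, with equality only if $A=A'$. Since $Y\succ0$, there cannot be two maximizers. One exists by compactness.

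(b) Put $\sigma=\|P_kw\|^2$ and $u=Q_kw$. Take $t>0$ with $t\sigma\le1$, take $\theta\in(0,1)$, and let $G=\theta^2(Q_k+t\,uu^*)$. Then $G\succeq0$ and $GP_k=0$.

Any $v\in\ker(I-A^2)=\ker(I-A)$ is orthogonal to $w$. So $\langle u,v\rangle=-\langle P_kw,P_kv\rangle$, and $t\langle u,v\rangle^2\le\|P_kv\|^2$. Therefore $I-G$ is positive definite on $\ker(I-A^2)$. By a Schur complement, $(1-s)(I-A^2)+s(I-G)\succeq0$ for all small $s>0$. Consequently,
$$A_s=\{(1-s)A^2+sG\}^{1/2}\in\mathcal A.$$

Let $Z_s=\{(1-s)A^2+s\theta^2Q_k\}^{1/2}$. Monotonicity and concavity give $A_s\succeq Z_s\succeq(1-s)A+s\theta Q_k$. By (12), $\operatorname{tr}(A_s-Z_s)\ge s\theta^2t(1-\sigma)/2$. Since $A$ is the maximizer and $Y\succeq\frac23I$,
$$0\ge\langle Y,A_s-A\rangle\ge\tfrac13s\theta^2t(1-\sigma)-s\langle Y,A-\theta Q_k\rangle.$$
Divide by $s$ and let $\theta\to1$. As $A-Q_k\preceq P_k$ and $Y\preceq\frac43I$, we obtain $t(1-\sigma)\le4\dim\mathcal V_k$. This excludes $\sigma=0$, where $t$ would be arbitrary. Taking $t=1/\sigma$ proves the claim.

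(c) Write $\Delta=\Delta(\mathcal V,\mathcal V')$. Given $A\in\mathcal A$, put $G=[M_1^{1/2};\dots;M_K^{1/2}]$ and $G'=[M_1^{1/2}Q_1';\dots;M_K^{1/2}Q_K']$. Then $|G|=A$. The $k$th block of $G-G'$ is $M_k^{1/2}(P_k'-P_k)$, so $\|G-G'\|_F\le\Delta$. Hence $A'=|G'|/(1+\Delta)$ is admissible for $\mathcal V'$, and
$$\|A-A'\|_F\le\sqrt2\,\Delta+\Delta\|A'\|_F\le2\sqrt N\Delta.$$
The other direction follows by symmetry. ∎

### Proof of Theorem 3

The subgradients of (5) at $Z$ form the convex hull of the maximizers in (5). Since $\eta\le1/3$, Theorem 2 and Lemma 2(a) give two properties of $A=I-B$.

- **(P1)** It maximizes $\langle Y,\cdot\rangle$ over $\mathcal A(\widetilde{\mathcal V};\mathcal H)$ for some $Y$ with $\|Y-I\|_F\le\eta$.
- **(P2)** It depends only on the admissible set, and it transforms by conjugation under isometries of $\mathcal H$. In particular, it commutes with every orthogonal map that permutes the $\widetilde{\mathcal V}_k$.

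Only these properties are used until part (vi).

Let $\mathcal E_0=(\sum_k\widetilde{\mathcal V}_k)^\perp$. For $j=0,\dots,K$, changing the sign on $\mathcal E_j$ preserves every $\widetilde{\mathcal V}_k$. By (P2), the projection of $\mathcal W$ onto $\mathcal E_j$ lies in $\mathcal W$. But $\mathcal E_j$ is orthogonal to some $\widetilde{\mathcal V}_k$, so this projection is zero by Lemma 2(b). Hence $\mathcal W\subseteq\mathcal S$. Any two choices of $(\mathcal H,\mathcal E_1,\dots,\mathcal E_K)$ differ by an isometry fixing $\mathcal S$. So (P2) shows that $B$ is well defined and satisfies (iv).

Compressing (3) to $\mathcal S$ shows that $A|_{\mathcal S}\in\mathcal A(\mathcal V;\mathcal S)$. Conversely, if $A'\in\mathcal A(\mathcal V;\mathcal S)$, then $A'\oplus I\in\mathcal A(\widetilde{\mathcal V};\mathcal H)$: add the projection onto each $\mathcal E_j$ to an $M_k$ with $\widetilde{\mathcal V}_k\perp\mathcal E_j$. Thus $A|_{\mathcal S}$ is the maximizer on $\mathcal A(\mathcal V;\mathcal S)$ for the compression of $Y$.

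(i) The correlation bound is Lemma 2(b), applied in $\mathcal S$. If $w\in\mathcal W$ is orthogonal to $B\mathcal V_k$, then $Bw\in\mathcal W$ is orthogonal to $\mathcal V_k$. Hence $Bw=0$, and so $w=0$. This proves $B\mathcal V_k=\mathcal W$.

(iii) By Lemma 1(iii) and maximality, $\langle Y,B\rangle\le\langle Y,B'\rangle$. Therefore $(1-\eta)\operatorname{tr}B\le(1+\eta)\operatorname{tr}B'$, and $(1+\eta)/(1-\eta)=1+\varepsilon$. If also $B'\preceq B$, then $Y\succ0$ forces $B'=B$.

(ii) The first statement follows from Lemma 1(iii). It shows that $c=0$ implies (O.0) for the signals. For the converse, take $B'=0$ in (iii).

(v) Every $M_k$ vanishes on $\mathcal J$, so $A$ does too, and $B\succeq P_{\mathcal J}$. Taking $B'=P_{\mathcal J}$ in (iii) proves the second statement.

Now let $K=2$. Choose paired canonical variables $z_1^{(\ell)},z_2^{(\ell)}$ forming orthonormal bases of $\widetilde{\mathcal V}_1$ and $\widetilde{\mathcal V}_2$, with angles $\theta_\ell\in[0,\pi/2]$. Different pairs span orthogonal spaces. By (P2), $A$ commutes with the sign change of each pair, and with the isometry that exchanges the two members of every pair. Hence, dropping the index $\ell$,
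$$A(z_1+z_2)=a(z_1+z_2),\qquad A(z_1-z_2)=b(z_1-z_2)$$
for some $a,b\in[0,1]$. The relation $Az_1\perp Az_2$ gives $a=b\tan(\theta/2)$. If $\theta>0$ and $b<1$, then $\mathcal W$ contains the plane of $z_1$ and $z_2$. That plane contains a nonzero vector orthogonal to $\widetilde{\mathcal V}_1$, contradicting Lemma 2(b). In all cases, therefore,
$$Bz_1=Bz_2=\{1-\tan(\theta/2)\}(z_1+z_2)/2.$$
This is the common variable of D-CCA, which extends it to $x_k$ by linearity.

(vi) Since $\dim(\mathcal S+\mathcal S')+\sum_k(r_{\max}-r_k)\le N$, the same $\mathcal H$ and $\mathcal E_k$ can be used for both configurations. Padding then leaves $\Delta$ unchanged. By Lemma 2(c), the two functions (5) differ by at most $4N\Delta$ when $\|Z\|_F\le\eta$. Theorem 2(ii), with $q=N(N+1)/2$, gives $L=4N(6q)^{4q}/\eta$. ∎

### Proof of Theorem 4

**Upper bound.** Let $\iota:\mathcal S\to\mathbb R^n$ send a variable to its vector of sample values divided by $\sqrt n$. Put
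$$\omega=\|\iota^*\iota-I\|_2,\qquad\delta=\omega+\sum_k\frac{\|\mathbf E_k\|_2}{\sqrt{n\lambda_k}},\qquad a_k^2=n\operatorname{tr}\operatorname{cov}(x_k).$$
In an orthonormal basis of $\mathcal S$, each entry of $\iota^*\iota-I$ has mean zero and variance at most $\kappa/n$. Thus $E\delta^2\lesssim\psi_n$. It suffices to bound each normalized error by a constant multiple of $\delta$.

By optimality of the truncated singular value decomposition, $\|\mathbf Y_k-\widehat{\mathbf X}_k\|_2\le\|\mathbf E_k\|_2$. Since $\widehat{\mathbf X}_k-\mathbf X_k$ has rank at most $2r_k$,
$$\|\widehat{\mathbf X}_k-\mathbf X_k\|_F\lesssim\delta a_k,\qquad\|\mathbf X_k(I-\widehat P_k)\|_2\le2\|\mathbf E_k\|_2.\tag{14}$$

Suppose first that $\omega\le1/2$. Then $U=\iota(\iota^*\iota)^{-1/2}$ is an isometry, and $\|U-\iota\|_2\le\omega$. A unit vector $v\in\mathcal V_k$ can be written as $b^\top x_k$ with $\|b\|\le\lambda_k^{-1/2}$, and $\iota v=\mathbf X_k^\top b/\sqrt n$. So (14) gives $\|(I-\widehat P_k)Uv\|\le2\delta$. The spaces $\widehat{\mathcal V}_k$ and $U\mathcal V_k$ have equal dimensions, and hence $\Delta(\widehat{\mathcal V},U\mathcal V)\lesssim\delta$. Parts (iv) and (vi) of Theorem 3 give
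$$\|\widehat B-UBU^*\|_F\lesssim\delta.$$
Both operators have rank at most $r_{\min}$, so their traces differ by $\lesssim\delta$. Also, $\|\widehat B\iota v-\iota Bv\|\lesssim\delta\|v\|$ for every $v\in\mathcal S$. Summing squares over the entries of $x_k$ gives $\|\mathbf X_k\widehat B-\mathbf C_k\|_F\lesssim\delta a_k$. With (14), this gives $\|\widehat{\mathbf C}_k-\mathbf C_k\|_F\lesssim\delta a_k$.

If $\omega>1/2$, then $\|\mathbf X_k\|_F$ and $\|\mathbf C_k\|_F$ are at most $\sqrt{1+\omega}\,a_k\le3\delta a_k$. Since $\|\widehat{\mathbf C}_k\|_F\le\|\widehat{\mathbf X}_k\|_F$ and the traces are bounded, the same conclusions hold. In both cases the bound for $\widehat{\mathbf D}_k$ follows by subtraction.

Finally, $\|\mathbf X_k\|_F/a_k$ and $\|\mathbf C_k\|_F/a_k$ are within $\omega$ of $1$ and $\mathrm{PVE}_k^{1/2}$ respectively. Moreover,
$$\Big|\frac{\|\widehat{\mathbf C}_k\|_F}{\|\widehat{\mathbf X}_k\|_F}-\frac{\|\widehat{\mathbf C}_k\|_F}{a_k}\Big|\le\Big|1-\frac{\|\widehat{\mathbf X}_k\|_F}{a_k}\Big|\lesssim\delta.$$
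Both proportions lie in $[0,1]$, so $|\widehat{\mathrm{PVE}}_k-\mathrm{PVE}_k|\lesssim\delta$.

**Lower bound.** The condition $\psi_n\le1$ implies $\lambda_k\ge1$ and $p_k\le n\lambda_k$. Use independent standard Gaussian noise, and start from $x_k=\sqrt{\lambda_k}\,[f_k;0]$ with independent $f_k\sim N(0,I_{r_k})$. Any estimator yields the estimate $\widetilde{\mathbf C}_k+\widetilde{\mathbf D}_k$ of $\mathbf X_k$. We derive three bounds.

First, in this model each of the $nr_k$ nonzero entries of $\mathbf X_k$ has posterior variance $\lambda_k/(1+\lambda_k)\ge1/2$. Hence $\mathcal R\gtrsim1/\lambda_k$.

Second, replace the $p_k-r_k$ zero entries of $x_k$ by $\pm n^{-1/2}$ times the first entry of $f_k$. Put a uniform prior on the signs. Assumption 1 still holds, and $\operatorname{tr}\operatorname{cov}(x_k)\le(r_k+1)\lambda_k$. Reveal the sample vector $\phi$ of that first entry to the estimator. With probability at least $1/2$, we have $1/100\le\|\phi\|^2/n\le4$. On this event, each new row of $\mathbf X_k$ is one of two opposite vectors of length between $1/10$ and $2$, observed in unit Gaussian noise. Its Bayes risk is therefore at least an absolute constant. Hence $\sup_{\mathcal P}\mathcal R\gtrsim(p_k-r_k)/(n\lambda_k)$. Since $r_k\le\min(n,p_k)$, the first two bounds give $(n+p_k)/(n\lambda_k)$ for each $k$.

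Third, return to $x_k=\sqrt{\lambda_k}\,[f_k;0]$. Let the first entry of $f_1$ be $z_1$, and let the first entry of every other $f_k$ be $z_2$, where $\operatorname{corr}(z_1,z_2)=\rho$. Keep all other entries independent. At $\rho=0$ the common parts vanish. For any $\rho$, equation (3) gives $Az_1\perp Az_2$, and so
$$\rho=\langle Bz_1,z_2\rangle+\langle Az_1,Bz_2\rangle\le\|Bz_1\|+\|Bz_2\|.$$
Take $\rho=1/(2\sqrt n)$. Some $k\in\{1,2\}$ has $\|Bz_k\|\ge\rho/2$. Since $P(\chi_n^2\ge n/100)\ge0.8$, we have $\|\mathbf C_k\|_F\ge\sqrt{\lambda_k}/40$ with probability at least $0.8$.

The Kullback–Leibler divergence of this model from the one with $\rho=0$ is at most $-\frac n2\log(1-\rho^2)\le1/6$. Their total variation distance is thus below $0.3$. Consider the event $\|\widetilde{\mathbf C}_k\|_F\ge\sqrt{\lambda_k}/80$. It shows that the probabilities of an error of at least $\sqrt{\lambda_k}/80$ under the two models sum to at least $1/2$. Hence $\sup_{\mathcal P}\mathcal R\gtrsim1/n$. Averaging the bounds completes the proof. ∎

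### Proof of Proposition 1

For the structural statements it suffices to verify (P1) and (P2). Let $\delta=2\sqrt N\Delta$. By Lemma 2(c), this bounds the Hausdorff distance between the admissible sets $\mathcal A$ and $\mathcal A'$.

*Trace rule.* Both properties hold with $Y=I$, by Lemma 2(a). Let $A$ and $A'$ be the two maximizers. For any $Z\in\mathcal A$, apply (12) and (13) to the pair $A,Z$ and use the optimality of $A$. This gives
$$\|A-Z\|_F^2\le4\operatorname{tr}(A-Z).$$
Choose $Z\in\mathcal A$ within $\delta$ of $A'$. The optimal traces differ by at most $\sqrt N\delta$, so $\operatorname{tr}(A-Z)\le2\sqrt N\delta$. Hence $\|A-A'\|_F\le\delta+(8\sqrt N\delta)^{1/2}\le6\sqrt{N\Delta}$.

*Averaged rule.* The set $\mathcal D$ is closed, and it is convex by (13). Thus all $A_i$ lie in $\mathcal D$. Put $G_i=(A_i-A_{i-1})/t_i$, and let $X$ be the argument of $\Pi$ in (7). Then $E(X-\Pi X)=t_i(I-G_i)$.

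For $Z\in\mathcal D$, we have $\langle X-\Pi X,Z-\Pi X\rangle\le0$. Taking expectations gives
$$t_i\langle I-G_i,Z-A_i\rangle\le E\langle X-\Pi X-t_i(I-G_i),\ \Pi X-A_i\rangle.$$
The two factors on the right sum to $t_i\sigma_i\Xi$. Using $\langle u,v\rangle\le\|u+v\|^2/4$ and $E\|\Xi\|_F^2\le N^2$, we obtain
$$\langle I-G_i,Z-A_i\rangle\le\frac{t_i\eta^2}{36i^2}\qquad\text{for all }Z\in\mathcal D.\tag{15}$$

Taking $i=1$ and $Z=0$, and using $\operatorname{tr}A_1\le N$, gives $\|G_1\|_F^2\le\eta^2(1/2+1/36)$. Next, add (15) at index $i$ with $Z=A_{i+1}$ to (15) at index $i+1$ with $Z=A_i$. This gives $\langle G_{i+1}-G_i,G_{i+1}\rangle\le\eta^2/(12i^2)$, and hence
$$\|G_{i+1}\|_F^2\le\|G_i\|_F^2+\frac{\eta^2}{6i^2}.$$
Summing shows that $\|G_i\|_F\le\eta$ for all $i$. So $A_i$ converges to some $A\in\mathcal D$. By (15), $A$ maximizes $\langle Y,\cdot\rangle$ over $\mathcal D$, where $Y$ is any cluster point of $I-G_i$. Since $Y\succ0$, the maximizer lies in $\mathcal A$. This proves (P1). Property (P2) follows from the invariance of the law of $\Xi$.

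For stability, note that each step (7) is nonexpansive in $A_{i-1}$. It remains to bound the effect on one step of replacing $\mathcal D$ by $\mathcal D'$. These sets are also within Hausdorff distance $\delta$. We have $\Pi-\Pi'=\nabla\varphi$, where
$$\varphi=\tfrac12\{\operatorname{dist}^2(\cdot,\mathcal D')-\operatorname{dist}^2(\cdot,\mathcal D)\},\qquad|\varphi|\le\delta\{\operatorname{dist}(\cdot,\mathcal D)+\delta/2\}.$$
Also, $E\operatorname{dist}^2(X,\mathcal D)\le t_i^2(N+1)$. When $t_i\ge\delta$, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\|E\nabla\varphi(X)\|_F=\frac{\|E\{\varphi(X)\Xi\}\|_F}{t_i\sigma_i}\le\frac{\{E\varphi(X)^2\}^{1/2}}{t_i\sigma_i}\le\frac{6N^{3/2}i\delta}{\eta}.$$
Let $J\le\log_2\{4N/(\eta^2\delta)\}$ be the last index with $t_J\ge\delta$. After step $J$, each sequence moves by at most $\eta\sum_{i>J}t_i\le2\eta\delta$. The two limits therefore differ by at most $6N^{3/2}J^2\delta/\eta+4\eta\delta$, which gives the stated bound. ∎

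### Proof of Corollary 1

For the merged views, (3) reads $A^2=\sum_TM_T$, with $M_T$ vanishing on $\mathcal V_T$. By the argument of Lemma 1(iii), this is equivalent to a decomposition of $\operatorname{cov}(Ax)$ whose $T$th term vanishes on the views in $T$. Theorem 3(ii) then gives (i).

A variable correlated with at most $m$ views is orthogonal to some $\mathcal V_T$. So Theorem 3(i) gives (ii).

For (iii), use the Davis–Kahan theorem in the form of Yu, Wang and Samworth (2015). It bounds the Frobenius distance between two leading eigenprojections by $2^{3/2}$ times the Frobenius norm of the perturbation, divided by the eigengap of the unperturbed operator. Apply it to $U(\sum_{k\in T}P_k)U^*$ and $\sum_{k\in T}\widehat P_k$. In the notation of the proof of Theorem 4, the estimated merged views are then within distance $\lesssim\delta/\gamma$ of the spaces $U\mathcal V_T$. The rest of that proof applies, with the ranks of the operators now bounded by $\sum_kr_k$. ∎
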